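# Sample-Path Optimal Broadcast in Wireless Networks, up to a Nearly Tight Additive Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider broadcasting from a single source, without coding, in a static wireless network with point-to-multipoint transmissions and an arbitrary conflict graph. Sinha and Modiano gave a policy whose backlog is almost surely $O(\log t)$ for i.i.d. arrivals strictly below the broadcast capacity $\lambda^*$. We give an online policy whose backlog, for every arrival sequence and at every time, exceeds that of a single queue of rate $\lambda^*$ by at most $O(C\sqrt n\log C)$. Here $n$ is the number of nodes and $C$ is the sum of their integer capacities. No policy has a smaller backlog than this queue, even if it knows the future. We also construct networks in which every policy must exceed the queue by $\Omega(C\sqrt n)$ for some arrivals. For bounded capacities, the worst-case excess is therefore $n^{3/2}$, up to a factor of $O(\log n)$.

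## 1 Introduction and Related Work

In the broadcast problem, packets arrive at a source and must reach every node of a network. In a wireless network, one transmission serves all neighbors of the sender, while interference limits which nodes may send together. A policy must therefore coordinate routes, activations and the order of transmissions.

Throughput-optimal policies for point-to-point links appear in [2, 4]. For point-to-multipoint links, Sinha and Modiano [1] proved that the Universal Max-Weight (UMW) policy is throughput-optimal. For bounded i.i.d. arrivals of rate $\lambda<\lambda^*$, its physical queues are $O(\log t)$ almost surely, with a constant that depends on the network and the load. The later extension [3] guarantees rate stability. These results allow the backlog to be far from the smallest possible one, and Section 6 shows that this does happen.

Finer guarantees are known for a fixed batch of work. Emdin, Guerraoui and Paramonov [5] approximate the completion time of uncoded broadcast over undirected point-to-point links within a factor $O(\log n)$. Closer to our approach is the rounding of fluid solutions. It gives asymptotically optimal periodic schedules for broadcast on wired platforms [6], and asymptotically optimal schedules for job shops and packet routing [7]. The overhead of a periodic schedule depends on its period, for which the general bounds are exponential. For job shops, Bertsimas and Sethuraman [8] obtain an additive error proportional to the number of job types times the number of stages. In our setting this product can be of order $n^2$, and their model has no interference.

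In view of [6, 8], some network-dependent additive guarantee is to be expected. Our subject is its size. Let $W(t)$ be the length of a single queue that receives the arrivals and is served at rate $\lambda^*$. Our contributions, all for the static single-source model in which the theorems of [1] are proved, are as follows:

- We give an online policy with backlog at most $W(t)+K$ for all arrivals and all $t$, where $K=O(C\sqrt n\log C)$. It is never more than $K$ delivered packets behind any other uncoded policy (Theorem 5.3).
- We prove that, for some directed networks and conflict graphs, no policy stays within $o(C\sqrt n)$ of $W(t)$ (Theorem 3.1).
- For bounded i.i.d. arrivals, the policy has optimal throughput at every load. Below capacity, it has the optimal limiting mean backlog up to an additive $K$, and the optimal constant in the $O(\log t)$ law (Corollary 5.4).

We use discrepancy theory, whose role in scheduling goes back to applications of the Steinitz lemma [10]. Rearrangement theorems, including the recent Euclidean one [11], control a single sequence of partial sums. Here each node sees each route with a different delay, and the route rates may differ by exponential factors. We handle both effects by combining time shifts with a small number of safety stocks. Safety stocks are a standard device [9]. We also borrow the hyperbolic cosine potential [12], rounding by repeated halving [13], the dyadic factorization of intervals [14], and the Gram–Schmidt walk [15].

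Section 2 sets up the model and Section 3 states the converse. Section 4 rounds a relaxed network, and Section 5 converts the result into a policy for the physical network. Section 6 compares this policy with UMW, and Section 7 concludes. Longer proofs are in the Appendix.

## 2 System Model and Problem Formulation

### 2.1 Network and Transmission Model

The network is a directed graph $\mathcal G(V,E)$ with $n\ge2$ nodes, all reachable from the source $r$. Node $i$ has a positive integer capacity $c_i$, and $C=\sum_i c_i\ge n$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ in our results are absolute.

Slot $t=0,1,\dots$ occupies the interval $[t,t+1)$. In each slot, the set of active nodes must belong to the family $\mathcal M$ of independent sets of a conflict graph on $V$. An active node $i$ may transmit up to $c_i$ packets that it holds at the start of the slot. All its out-neighbors hold these packets at the end of the slot.

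The network starts empty, and $A(t)$ packets arrive at $r$ at time $t$. We write $A(s,t)=\sum_{s\le u<t}A(u)$. The arrivals are arbitrary unless stated otherwise.

### 2.2 The Policy Space

A *policy* $\pi$ is any choice of activations and transmissions obeying these rules. It is *online* if it does not use future arrivals. Let $R^\pi(t)$ count the packets held by all nodes at time $t$. The *backlog* is
$$U^\pi(t)=A(0,t)-R^\pi(t).$$

A *route*, or connected dominating set, is a set $D\ni r$ such that every node of $D$ is reachable from $r$ within $D$, and every other node has an in-neighbor in $D$. A packet has been delivered exactly when the nodes that have transmitted it form a route.

For a policy that assigns routes to packets, $Q_i(t)$ counts the packets that arrived before $t$, are held by $i$, and have yet to be transmitted by $i$. Thus $\sum_iQ_i(t)\ge U^\pi(t)$.

### 2.3 Broadcast Capacity and the Single-Queue Bound

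Let $\lambda^*>0$ be the value of the following linear program, in which $D$ ranges over routes and $M$ over $\mathcal M$:
$$\max\sum_Da_D\quad\text{s.t.}\quad\sum_{D\ni i}a_D\le c_i\sum_{M\ni i}p_M\ \ (i\in V),\quad\sum_Mp_M=1,\quad a,p\ge0.\tag{1}$$
Lemma 2.1 and Corollary 5.4(a) show that $\lambda^*$ is the broadcast capacity. Define
$$W(t)=\max_{0\le s\le t}\big(A(s,t)-\lambda^*(t-s)\big).$$
Equivalently, $W(0)=0$ and $W(t+1)=(W(t)+A(t)-\lambda^*)^+$.

**Lemma 2.1.** *Every policy satisfies $U^\pi(t)\ge W(t)$ for all $t$.*

*Proof.* Fix $s<t$, and consider the packets that arrive in $[s,t)$ and are delivered by time $t$. Let $(t-s)a_D$ count those whose set of transmitters at time $t$ is $D$. Let $p_M$ be the fraction of slots in $[s,t)$ with active set $M$. This is feasible for (1), so there are at most $\lambda^*(t-s)$ such packets. ∎

Our problem is to minimize the excess $U^\pi(t)-W(t)$, uniformly over times and arrivals.

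## 3 A Converse Result

On a path, propagation alone forces an excess of order $n$. Interference can force much more.

**Theorem 3.1.** *There is an absolute constant $\beta>0$ with the following property. For every sufficiently large $n$ and every integer $c\ge1$, there are an acyclic $n$-node network and a conflict graph, with all capacities $c$ and $\lambda^*=c/2$, such that for all arrivals, all policies and all $T\ge n$,*
$$R^\pi(T)\ge\Big(1-\frac1n\Big)\lambda^*T\quad\Longrightarrow\quad\frac1T\sum_{t=1}^TU^\pi(t)\ge\beta C\sqrt n.$$
*In particular, if $c$ packets arrive in each even slot and none in the odd slots, every policy has $\sup_t\,(U^\pi(t)-W(t))=\Omega(C\sqrt n)$.*

The proof is in Appendix 8.1. The bound also applies to i.i.d. traffic below capacity. Take $c=2$ and Bernoulli arrivals of rate $\lambda\in(1-1/n,1)$. Then $W\equiv0$, yet any policy of throughput $\lambda$ has long-run average backlog $\Omega(n^{3/2})$.

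## 4 Balanced Streams for a Relaxed Network

### 4.1 The Fluid Solution

Program (1) relaxes both the integrality of packets and the order in which they visit nodes. We restore integrality in this section and the order in the next.

Fix a basic optimal solution. It has at most $n+1$ positive variables, including at least one of each kind. Hence it uses at most $n$ routes $D_j$, with rates $a_j$, and at most $n$ activations $M_k$, with frequencies $p_k$. We call the index $j$ a *class*.

By Hadamard's inequality, the basis determinant has absolute value at most $(n+1)^{(n+1)/2}\prod_ic_i\le C^{3n}$. Cramer's rule and $\lambda^*\le c_r$ then give
$$C^{-3n}\le a_j,\,p_k\le C.\tag{2}$$
Put $\rho_i=\sum_{j:\,i\in D_j}a_j$ and $f_i=\sum_{k:\,i\in M_k}p_k$. Then $\rho_i\le c_if_i$ and $\rho_r=\lambda^*$.

### 4.2 Rounding Rates into Streams

A *stream* $P$ is a locally finite multiset of real times. Unions of streams are taken with multiplicity. Write $P(I)$ for the number of points in $I$. In the spirit of network calculus [16], we call $P$ *$(a,\Delta)$-regular* if
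$$\big|P(I)-a|I|\big|\le\Delta\quad\text{for every bounded interval }I.$$
Shifts preserve both parameters, and unions add them. We write $a(S)=\sum_{j\in S}a_j$.

Rounding $n$ rates separately gives unions with error $O(n)$. The next two lemmas reduce this error over the whole time axis.

**Lemma 4.1.** *Let $C\ge a_1\ge\dots\ge a_J\ge C^{-3n}$ with $J\le n$, and let at most $n+1$ subsets of $\{1,\dots,J\}$ be given. There are streams $P_j$ such that:*

*(a) each $P_j$ is $(a_j,7)$-regular;*

*(b) for each given subset $S$, the stream $\bigcup_{j\in S}P_j$ is $(a(S),O(\sqrt n\log C))$-regular;*

*(c) any interval of length at most $1/(na_j)$ contains at most $12$ points of $P_j\cup\dots\cup P_J$.*

The second lemma lets each node see each stream with its own shift. Put $Z=C^{10}$. A rate $a$ has *scale* $s\in\mathbb Z$ if $Z^{-s}\le a<Z^{-s+1}$.

**Lemma 4.2.** *Let at most $n$ positive rates $a_j$ occupy $\Gamma$ scales. For each $i\in V$, let a set $S_i$ of indices and shifts $o_{ji}$, $j\in S_i$, be given. Suppose that $o_{ji}$ is a multiple of $Z^{s-2}$ in $[0,Z^{s+1}]$ whenever $a_j$ has scale $s$. Then there are $(a_j,7)$-regular streams $P_j$ such that, for every $i$,*
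$$\bigcup_{j\in S_i}(P_j+o_{ji})\quad\text{is}\quad\big(a(S_i),\ O(\sqrt n\log C+\Gamma\log^{3/2}C)\big)\text{-regular}.$$

The proofs are in Appendices 8.2 and 8.3.

## 5 Control of the Physical Network

Our policy, *Balanced Timetable* (BT), moves tokens along the routes on a timetable that does not depend on the arrivals. Each token carries at most one packet.

A node needs time to transmit a token before the token is due at the next node. We have two ways to provide it. We can shift the stream of the class in time, which may disturb the balance between classes. Or we can move each token to a later point of the same stream. The second way preserves the balance, but its rounding costs a constant stock of packets per class and node. Using it everywhere could cost order $n^2$, so we use it for only $O(\sqrt n\log C)$ classes at each node.

### 5.1 The Timetable

For a sufficiently large absolute constant $\kappa$, set
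$$m=\lceil\sqrt n\ln C\rceil,\qquad\Delta=\min\{7n,\ \kappa\sqrt n\ln C\}\ge1,\qquad L_i=\frac{5c_i\Delta}{\rho_i}.$$
Nodes with $\rho_i=0$ never transmit and need no $L_i$.

Call a class *crowded* if its scale contains more than $m$ classes, and *sparse* otherwise. Number the sparse classes $1,2,\dots$ in nonincreasing order of rate. A pair $(j,i)$ with $i\in D_j$ is *stocked* if $j$ is among the first $3m$ sparse classes whose routes contain $i$. For $i\in D_j$, define
$$(g_{ji},h_{ji})=\begin{cases}(\lceil a_jL_i\rceil+7,\ 0)&\text{if $(j,i)$ is stocked},\\ (0,\ L_i)&\text{if $j$ is sparse and $(j,i)$ is not stocked},\\ (0,\ Z^{s-2}\lceil L_i/Z^{s-2}\rceil)&\text{if $j$ is crowded, of scale $s$}.\end{cases}$$
Fix an out-tree rooted at $r$ that spans $D_j$. Let $\bar g_{ji}$ and $o_{ji}$ be the sums of $g_{ju}$ and of $h_{ju}$, respectively, over the proper ancestors $u$ of $i$ in this tree.

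Obtain the streams $P_j$ of the sparse classes from Lemma 4.1. Obtain those of the crowded classes from Lemma 4.2, with the shifts $o_{ji}$. In both cases, the set associated with node $i$ consists of the classes of that kind whose routes contain $i$.

Lemma 4.1 applies by (2). Lemma 4.2 applies because $\rho_u\ge a_j$ for $u\in D_j$ and $\Delta\le7n$, so that
$$o_{ji}\le35nC/a_j+nZ^{s-2}\le36C^2Z^s\le Z^{s+1}.$$

Finally, apply Lemma 4.1 to the rates $p_k$, with the sets $\{k:i\in M_k\}$ and the set of all $k$. This gives the *activation streams*. By parts (a) and (b), for large $\kappa$ the corresponding unions are $(f_i,\Delta)$-regular and $(1,\Delta)$-regular.

Enumerate $P_j$ in nondecreasing order as $(\tau_{j,\nu})_{\nu\in\mathbb Z}$. The policy has three components.

1. **Route Selection.** At each time $\tau_{j,\nu}\ge0$, a token $(j,\nu)$ is created. It takes the oldest packet at the source that has no token, if there is one. This packet follows $D_j$.
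2. **Node Activation.** List the nonnegative points of the activation streams in time order, breaking ties by index. The successive slots use the corresponding activations.
3. **Packet Scheduling.** Token $(j,\nu)$ is *released* at node $i\in D_j$ at time $\tau_{j,\nu+\bar g_{ji}}+o_{ji}$. In slot $t$, an active node $i$ serves the $c_i$ earliest unserved tokens released by time $t$, or all of them if there are fewer. Serving a token means transmitting its packet, if it has one.

Theorem 5.3 verifies that a node always holds the packets that it is asked to transmit.

### 5.2 Bounds on the Physical Queues

**Lemma 5.1.** *For every node $i$, the stream $\bigcup_{j:\,i\in D_j}(P_j+o_{ji})$ is $(\rho_i,\Delta)$-regular.*

*Proof.* The error is at most $7n$, since each $P_j$ has error at most $7$. It remains to bound it by $O(\sqrt n\log C)$, with a constant independent of $\kappa$.

The crowded classes occupy at most $n/m\le\sqrt n/\ln C$ scales, so Lemma 4.2 gives this bound for them. Lemma 4.1(b) gives it for the sparse classes before shifting. We show that their shifts have little effect.

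Any $2m+1$ consecutive sparse classes occupy at least three scales. Hence $a_j\ge Za_{j+2m}$. Divide the sparse classes into consecutive groups of $m$, the last possibly smaller. Consider a class $j$ in the group that starts at $j_0$.

If $u\in D_j$ and $(j,u)$ is not stocked, then $u$ lies on the routes of $3m$ earlier sparse classes. One of them has index at most $j-3m\le j_0-2m$, so $\rho_u\ge Za_{j_0}$. Only such nodes $u$ contribute to $o_{ji}$. Therefore
$$o_{ji}\le\frac{35nC}{Za_{j_0}}\le\frac1{na_{j_0}}.$$

A point of this group can thus be shifted into or out of an interval only if it lies at most $1/(na_{j_0})$ to the left of an endpoint. By Lemma 4.1(c), there are at most $24$ such points. The total effect over all groups is at most $24\lceil n/m\rceil=O(\sqrt n)$. ∎

**Lemma 5.2.** *A token released at node $i$ at time $x$ is served there in a slot that ends by time $x+L_i$.*

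*Proof.* Consider $L$ consecutive slots, generated by activation points with first time $y$ and last time $y'$. Then $L\le y'-y+\Delta$. These slots include all activation points in $(y,y')$, so $i$ is active in at least $f_i(y'-y)-\Delta\ge f_iL-2\Delta$ of them. Their total capacity at $i$ is at least $\rho_iL-2c_i\Delta$.

Suppose the token is unserved at an integer time $t\ge\lceil x\rceil$. Let $s$ be the largest integer in $[0,\lceil x\rceil]$ such that all tokens released at $i$ by time $s-1$ are served in slots before $s$. The value $0$ qualifies, so $s$ exists.

After each slot $u\in[s,t)$, some token released by time $\min\{u,x\}$ is still unserved. Thus the full capacity of these slots is spent on tokens released in $(s-1,x]$. The release times at $i$ form a sub-multiset of the stream in Lemma 5.1. Hence
$$\rho_i(t-s)-2c_i\Delta\le\rho_i(x-s+1)+\Delta.$$
Since $\rho_i\le c_i\Delta$, this gives $t+1\le x+2+3c_i\Delta/\rho_i\le x+L_i$. ∎

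We can now prove the main result.

**Theorem 5.3.** *In every static single-source network of Section 2, BT is a feasible deterministic online policy. For every arrival sequence and every $t$,*
$$W(t)\le U^{\rm BT}(t)\le W(t)+K,\qquad\sum_iQ_i(t)\le W(t)+nK,$$
*where $K=O(C\sqrt n\log C)$. Consequently, $R^{\rm BT}(t)\ge R^\pi(t)-K$ for every policy $\pi$, including one that knows $t$ and all arrivals in advance.*

*Proof.* **Feasibility.** If $(j,i)$ is stocked, regularity of $P_j$ gives $\tau_{j,\nu+g_{ji}}-\tau_{j,\nu}\ge L_i$ for every $\nu$. Otherwise $h_{ji}\ge L_i$. In both cases, Lemma 5.2 shows that node $i$ finishes serving token $(j,\nu)$ by time
$$\tau_{j,\nu+\bar g_{ji}+g_{ji}}+o_{ji}+h_{ji}.\tag{3}$$
This is the release time at each child of $i$. By induction down the tree, every node holds the packet when it serves the token.

**Packets without tokens.** Let $B(t)$ count the packets that arrive before time $t$ and are not taken by a token before time $t$. With $P=\bigcup_jP_j$, we have
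$$B(t+1)=\big(B(t)+A(t)-P([t,t+1))\big)^+.$$
Lemma 5.1 at the source shows that $P$ is $(\lambda^*,\Delta)$-regular. Therefore
$$B(t)=\max_{0\le s\le t}\big(A(s,t)-P([s,t))\big)\le W(t)+\Delta.\tag{4}$$

**Unfinished tokens.** Put $g_j=\sum_{i\in D_j}g_{ji}$ and $h_j=\sum_{i\in D_j}h_{ji}$. By (3), token $(j,\nu)$ has been served on its whole route by time $\tau_{j,\nu+g_j}+h_j$.

Consider the class-$j$ tokens created before $t$, other than the last $g_j$. Such a token can be unfinished at $t$ only if $\tau_{j,\nu+g_j}\in(t-h_j,t)$. Hence class $j$ has at most $g_j+a_jh_j+7$ unfinished tokens.

For a stocked pair, $g_{ji}\le a_jL_i+8$. For any other pair, $a_jh_{ji}\le a_jL_i+1/Z$. There are at most $3mn$ stocked pairs. The total number of unfinished tokens is therefore at most
$$\sum_{i:\,\rho_i>0}\rho_iL_i+24mn+\frac{n^2}{Z}+7n\ \le\ 5C\Delta+24mn+8n.\tag{5}$$

Take $K=(5C+1)\Delta+24mn+8n$. Adding (4) and (5) bounds $U^{\rm BT}(t)$. A packet without a token is in one queue, and a packet with an unfinished token is in at most $n$, which bounds $\sum_iQ_i(t)$. The remaining assertions follow from Lemma 2.1. ∎

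The theorem transfers the classical behavior of one queue to the network.

**Corollary 5.4.** *Let the arrivals be bounded and i.i.d., with mean $\lambda$ and variance $\sigma^2$.*

*(a) For every $\lambda$, almost surely $R^{\rm BT}(t)/t\to\min\{\lambda,\lambda^*\}$.*

*(b) If $\lambda<\lambda^*$, then for every policy $\pi$,*
$$\sup_t\mathbb E\,U^{\rm BT}(t)\le\frac{\sigma^2}{2(\lambda^*-\lambda)}+K,\qquad\liminf_{t\to\infty}\mathbb E\,U^\pi(t)\ge\frac{\sigma^2}{2(\lambda^*-\lambda)}-\frac{\lambda^*}2.$$

*(c) If $\lambda<\lambda^*$ and $\mathbb P(A(0)>\lambda^*)>0$, let $\gamma>0$ solve $\mathbb E\,e^{\gamma(A(0)-\lambda^*)}=1$. Under BT, almost surely,*
$$\limsup_{t\to\infty}\frac{\sum_iQ_i(t)}{\ln t}=\limsup_{t\to\infty}\frac{U^{\rm BT}(t)}{\ln t}=\frac1\gamma,$$
*and no policy has a smaller limit superior. If instead $A(0)\le\lambda^*$ surely, then $U^{\rm BT}(t)\le K$ for all $t$.*

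The proof is in Appendix 8.4. The constant $1/\gamma$ depends on the network only through $\lambda^*$.

### Implementation

BT is centralized and uses no arrival statistics. UMW solves a dominating-set problem and an independent-set problem as the queues evolve, whereas BT solves (1) once. Each choice in the timetable depends on finitely many earlier choices, so the timetable can be generated on demand. Program (1) may have exponentially many variables, and we do not claim that it can be solved efficiently.

## 6 Comparison with UMW

The guarantee of Theorem 5.3 cannot be obtained from a better analysis of UMW. Recall that UMW keeps virtual queues $\tilde Q_i$. It adds each arrival at once to the virtual queue of every node on its route, and subtracts the service offered. It activates a feasible set that maximizes the sum of $c_i\tilde Q_i$.

**Proposition 6.1.** *For $n=c^2+2$ with integer $c\ge2$, there is an $n$-node network in which, for suitable arrivals and times $T$, the value $W(T)$ is arbitrarily large and $U^{\rm UMW}(T)\ge\frac12\sqrt n\,W(T)$.*

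*Proof.* Take a directed path with a complete conflict graph. The first $c^2$ nodes have capacity $c$, and the last two have capacity $1$. The only minimal route consists of the first $c^2+1$ nodes, so $\lambda^*=1/(c+1)$. Let $F$ packets arrive at time $0$ and none afterwards.

Node $c^2+1$ holds nothing in slot $0$. In a slot $t\ge1$, it is activated only if $c\tilde Q_i(t)\le F$ for all $i\le c^2$. Since $\sum_{i\le c^2}\tilde Q_i(t)\ge c^2F-ct$, this requires $t\ge T:=(c-1)F$. Hence $U^{\rm UMW}(T)=F$, while $W(T)=2F/(c+1)$. Finally, $c+1\ge\sqrt n$. ∎

## 7 Conclusion

A static single-source broadcast network can be operated at full capacity so that its backlog stays within $O(C\sqrt n\log C)$ of a single queue. In the worst case over networks and conflict graphs, only the logarithmic factor can be improved.

Several questions remain. We do not know whether this factor is needed, or whether geometric interference models admit a smaller excess. Our converse concerns the distance from $W(t)$, and the least possible loss against the best offline policy could be smaller. Finally, the timetable uses a fixed solution of (1), so our results do not cover several sources or time-varying topologies, to which UMW extends.

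## 8 Appendix

### 8.1 Proof of Theorem 3.1

We first construct service patterns that balance in the long run but never over a certain shorter window.

**Lemma 8.1.** *There is an absolute $\delta\in(0,1)$ such that, for large $N$, there exist $b_1,\dots,b_{N+1}\in\{\pm1\}^N$ with two properties. Their convex hull contains $0$. Every sum of $\ell=\lfloor\delta N\rfloor$ of them, with repetitions allowed, has $1$-norm at least $N\sqrt\ell/32$.*

*Proof.* Choose all entries independently and uniformly. Fix $x\in\mathbb Z^{N+1}$ with $\|x\|_1=\ell$. Each coordinate $Y$ of $\sum_kx_kb_k$ satisfies $\mathbb EY^2=\|x\|_2^2\ge\ell$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(|Y|\ge\sqrt\ell/2)\ge3/16$.

The coordinates are independent. By Hoeffding's inequality, at least $N/16$ of them are this large, except with probability $e^{-N/32}$. The number of choices of $x$ is at most $\binom{2N+1+\ell}{\ell}\le(4e/\delta)^{\delta N}$, which is less than $e^{N/32}$ for small $\delta$. So some choice of vectors satisfies the norm bound for every such $x$.

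Negating some of the $b_k$ preserves this property. Since $N+1$ vectors in $\mathbb R^N$ are linearly dependent, suitable negations put $0$ in their convex hull. ∎

**The network.** Let $N=\lfloor n/4\rfloor-1$. The source has an edge to each of the relays $u_1,\dots,u_{N+1}$. Each of these has an edge to each of the relays $u'_1,\dots,u'_{N+1}$. Each $u'_k$ has an edge to the first node of the chain
$$v_1\to v'_1\to v_2\to v'_2\to\dots\to v_N\to v'_N\to z.$$
This uses $4N+4$ nodes. Any remaining nodes are leaves attached to the source.

All $2N+2$ relays conflict with one another, and $v_i$ conflicts with $v'_i$. Both $u_k$ and $u'_k$ conflict with $v'_i$ if $b_k(i)=1$, and with $v_i$ if $b_k(i)=-1$. There are no other conflicts.

Every route contains at least two relays, so $\lambda^*\le c/2$. Conversely, write $0=\sum_k\alpha_kb_k$ as a convex combination. Give rate $c\alpha_k/2$ to the route consisting of $r,u_k,u'_k$ and all $v_i,v'_i$. Activate each of $u_k,u'_k$ with frequency $\alpha_k/2$, together with $r$ and all compatible chain nodes. Every $v_i$ and $v'_i$ is then active half of the time. This is feasible for (1), so $\lambda^*=c/2$.

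**The backlog.** Let $X_i(t)$ and $X'_i(t)$ count the distinct packets transmitted by $v_i$ and $v'_i$ in slots before $t$. Then $Y_i=X_i-X'_i\ge0$ counts the packets that $v'_i$ has received but not forwarded. These sets of packets are disjoint and have not reached $z$. Hence $U^\pi(t)\ge\sum_iY_i(t)$.

Write the increase of $X_i+X'_i$ in slot $t$ as $c-\omega_i(t)$, where $\omega_i(t)\ge0$. If $u_k$ or $u'_k$ is active in that slot, then
$$Y_i(t+1)-Y_i(t)=b_k(i)\,(c-\omega_i(t)).$$
Call a window $[t,t+\ell)$ *good* if a relay is active in each of its slots. For a good window, Lemma 8.1 gives
$$U^\pi(t)+U^\pi(t+\ell)\ge\sum_i|Y_i(t+\ell)-Y_i(t)|\ge\frac{cN\sqrt\ell}{32}-\sum_i\sum_{u=t}^{t+\ell-1}\omega_i(u).\tag{6}$$

Assume $R^\pi(T)\ge(1-1/n)cT/2$. Each delivered packet was transmitted by two relays and by every $v_i$ and $v'_i$. Thus at most $T/n$ slots before $T$ have no active relay, and $\sum_{u<T}\omega_i(u)\le cT/n$ for each $i$.

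Since $\ell\le n/4\le T/4$, at least $T-\ell-\ell T/n\ge T/2$ of the windows in $[0,T)$ are good. Each slot lies in at most $\ell$ windows. Summing (6) over the good windows gives
$$2\sum_{t=1}^TU^\pi(t)\ge cNT\Big(\frac{\sqrt\ell}{64}-\frac14\Big)=\Omega(TC\sqrt n).$$

For the last assertion, the stated arrivals give $W(t)\le c/2$. Either $U^\pi$ is unbounded, or $R^\pi(T)/T\to\lambda^*$ and the bound just proved applies for large $T$. ∎

### 8.2 Proof of Lemma 4.1

Both rounding lemmas use the same potential. With $\theta=n^{-1/2}$ and $y$ of dimension at most $n+1$, let
$$\Psi(y)=\frac1\theta\ln\sum_i\big(e^{\theta y_i}+e^{-\theta y_i}\big).$$
This function is convex, with $\|y\|_\infty\le\Psi(y)$, $\|\nabla\Psi(y)\|_1\le1$ and $\Psi(0)=O(\sqrt n\log C)$. Its second derivative in direction $z$ is $\theta$ times the variance of a random variable bounded by $\|z\|_\infty$. Hence
$$\Psi(y+z)\le\Psi(y)+\langle\nabla\Psi(y),z\rangle+\tfrac\theta2\|z\|_\infty^2.\tag{7}$$

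**Construction.** Define the integer $\ell_j$ by $1\le a_j2^{\ell_j}<2$. We descend through the levels $\ell$ from $\ell_J+1$ to $\ell_*=\lfloor\log_2(1/(nC))\rfloor$. There are $O(n\log C)$ levels, and $\ell_*<\ell_j$ for all $j$.

At level $\ell$ we maintain nondecreasing functions $x_j$ on the grid $2^\ell\mathbb Z$. If $\ell>\ell_j$, then $x_j(t)=a_jt$. Otherwise $x_j$ is integer-valued. To pass from level $\ell+1$ to level $\ell$, first give each new midpoint the average of the values at its two neighbors. Then take two steps.

1. In each old cell, regard the increments of the functions with $\ell_j>\ell$ as indivisible units. List the units in decreasing order of $j$ and pair consecutive ones. Send one unit of each pair to each half of the cell, and send a leftover unit to either half. A pair changes the midpoint vector by $\pm(e_j-e_k)/2$, and a leftover changes it by $\pm e_j/2$.
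2. At each grid point, round $x_j(t)=a_jt$ up or down for every $j$ with $\ell_j=\ell$. Since $1\le a_j2^\ell<2$, the resulting increments lie in $\{0,1,2,3\}$, whatever the choices.

Let $y(t)$ have the coordinate $\sum_{j\in S}(x_j(t)-a_jt)$ for each given set $S$. By convexity, averaging does not increase $\sup_t\Psi(y(t))$.

Each binary decision affects only one grid point. Its two options move $y(t)$ in opposite directions, by at most $1$ in the maximum norm. Make the decisions at a point one at a time, always choosing an option with a nonpositive linear term in (7). Each decision then adds at most $\theta/2$ to the potential.

**Number of decisions.** Let $N_\ell(j)$ be the largest number of units with index at least $j$ in a cell of level $\ell$. These units form an initial segment of the list in step 1. Therefore
$$N_\ell(j)\le\tfrac12\big(N_{\ell+1}(j)+1\big)+3\,|\{k\ge j:\ell_k=\ell\}|,$$
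and by induction
$$N_\ell(j)\le1+3\sum_{k\ge j:\ \ell_k\ge\ell}2^{\ell-\ell_k}.\tag{8}$$
In passing to level $\ell$, at most $N_{\ell+1}(1)+|\{k:\ell_k=\ell\}|$ decisions affect any one point. By (8), the sum of these numbers is at most $7n$ plus the number of levels. On the final grid we thus have
$$\sup_t\|y(t)\|_\infty\le\Psi(0)+\theta\cdot O(n\log C)=O(\sqrt n\log C).$$

**The streams.** Let $P_j$ have $x_j(t+2^{\ell_*})-x_j(t)$ points at each final grid point $t$. Any bounded interval contains the same grid points as some interval $[t,t')$ with endpoints on the grid, whose length differs from its own by at most $2^{\ell_*}$. Since $2^{\ell_*}\sum_ja_j\le1$, part (b) follows.

On the grid of level $\ell_j$ we have $|x_j(t)-a_jt|<1$, and these values never change. Monotonicity gives $|x_j(t)-a_jt|<3$ on the final grid. This proves (a).

For (c), take $\ell=\lfloor\log_2(1/(na_j))\rfloor$, so that $\ell_*\le\ell<\ell_k$ for all $k\ge j$. Since $2^{-\ell_k}\le a_k\le a_j$, inequality (8) gives $N_\ell(j)\le4$. An interval of length at most $1/(na_j)$ meets at most three cells of level $\ell$. ∎

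### 8.3 Proof of Lemma 4.2

We use the following result.

**Theorem 8.2 ([15, Theorem 1.3 of the arXiv version]).** *For finitely many vectors $u_p$ of Euclidean norm at most $1$, there are random signs $\varepsilon_p\in\{\pm1\}$ such that $X=\sum_p\varepsilon_pu_p$ satisfies $\mathbb Ee^{\langle y,X\rangle}\le e^{20\|y\|_2^2}$ for all $y$.*

In particular, $\mathbb P(|\langle y,X\rangle|>x\|y\|_2)\le2e^{-x^2/80}$. Since regularity errors add, we may treat the scales in each residue class modulo $3$ separately. We therefore assume that distinct scales differ by at least $3$.

**Candidates.** Let $H$ be a power of two with $n\le H<2n$. For a rate $a_j$ of scale $s$, put $q=Z^{s-2}$. For each $u\in\mathbb Z$, place a *candidate* of weight $1/H$ at time $q\lceil u/(Ha_jq)\rceil$. The total weight in an interval $I$ differs from $a_j|I|$ by at most $a_jq+1/H\le2/n$.

Divide the candidates into *batches* of $H$ consecutive ones. The stream $P_j$ will contain one candidate from each batch. The error of a batch at time $t$ is
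$$\mathbf 1\{\text{its chosen candidate is}\le t\}-\tfrac1H\,|\{\text{its candidates that are}\le t\}|.$$
Let $\phi_j(t)$ be the sum of these errors over the batches of $j$. At most one term is nonzero, so $|\phi_j|\le1$. Hence $P_j$ is $(a_j,7)$-regular, whatever the choices.

Define $E_i(t)=\sum_{j\in S_i}\phi_j(t-o_{ji})$. The shifted union at $i$ has error at most $2\sup_t|E_i(t)|+2$, so it suffices to bound the vector $E(t)$.

**Blocks.** We make the choices scale by scale, starting with the slowest rates. Suppose the current scale $s$ has $k$ rates. Let $E'(t)$ be the contribution of the scales already treated. These scales are at least $s+3$, so $E'$ is constant on every interval $[bZ^{s+1},(b+1)Z^{s+1})$ with $b\in\mathbb Z$.

*Block* $b$ consists of the finitely many batches of scale $s$ whose first candidate lies in this interval. A batch spans at most $1/a_j+q\le Z^{s+1}$ time units, and the shifts are at most $Z^{s+1}$. The contribution $z_b(t)$ of the block to $E(t)$ therefore vanishes outside the window $[bZ^{s+1},(b+3)Z^{s+1})$. It can jump only at the $3Z^3$ multiples of $q$ in the window. On the window, $\nabla\Psi(E'(t))$ takes at most three values $w_1,w_2,w_3$.

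**Claim.** *The choices in block $b$ can be made so that, for all $t$ and all $w\in\{w_1,w_2,w_3\}$,*
$$\|z_b(t)\|_\infty=O(\sqrt{k\log C}),\qquad|\langle w,z_b(t)\rangle|=O(\log^{3/2}C).\tag{9}$$

*Proof.* We halve all batches of the block repeatedly. Suppose each batch has $H'$ surviving candidates, each of weight $1/H'$. Pair consecutive survivors within each batch. From each pair $p$, with times $\xi\le\xi'$, keep the first ($\varepsilon_p=1$) or the second ($\varepsilon_p=-1$), and double its weight.

This round adds $\frac1{H'}\sum_p\varepsilon_p\chi_p(t)$ to $z_b(t)$. Here, for a pair belonging to rate $j$,
$$\chi_{p,i}(t)=\mathbf 1\{j\in S_i,\ \xi\le t-o_{ji}<\xi'\}.$$
For fixed $i$ and $t$, at most one pair per rate has $\chi_{p,i}(t)=1$. So at most $k$ pairs do.

Since $\|w\|_1\le1$, the jumps of the step function $\langle w,\chi_p(\cdot)\rangle$ have total absolute size at most $2$. Number the $3Z^3$ grid points of the window in order. Consider the dyadic intervals of these indices, which form $d=1+\lceil\log_2(3Z^3)\rceil=O(\log C)$ levels.

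Let $v_p(w)$ have one coordinate for each dyadic interval, equal to the sum of the jumps in it. Each level contributes at most $4$ to the squared norm, so $\|v_p(w)\|_2^2\le4d$. Moreover, $\langle w,\chi_p(t)\rangle$ is a sum of at most $d$ coordinates of $v_p(w)$, and the set of these coordinates depends only on $t$.

Let $e_p$ be the standard basis vector indexed by $p$. Apply Theorem 8.2 to
$$u_p=\Big(\frac{e_p}{\sqrt2},\ \frac{v_p(w_1)}{\sqrt{24d}},\ \frac{v_p(w_2)}{\sqrt{24d}},\ \frac{v_p(w_3)}{\sqrt{24d}}\Big),$$
which has norm at most $1$. Each sum $\sum_p\varepsilon_p\chi_{p,i}(t)$ has the form $\langle y,X\rangle$ with $\|y\|_2\le\sqrt{2k}$. Each sum $\sum_p\varepsilon_p\langle w,\chi_p(t)\rangle$ has this form with $\|y\|_2\le\sqrt{24}\,d$.

There are at most $3Z^3(n+3)$ such sums. By a union bound, some signs make each of them $O(\|y\|_2\sqrt{\log C})$ in absolute value. The factors $1/H'$, for $H'=H,H/2,\dots,2$, sum to less than $1$. This proves (9). ∎

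**Summing over scales.** Every time $t$ lies in three windows of the current scale. For each of them, $\nabla\Psi(E'(t))$ is one of the vectors controlled in (9). By (7),
$$\Psi\Big(E'(t)+\sum_bz_b(t)\Big)\le\Psi(E'(t))+O(\log^{3/2}C)+O(\theta k\log C).$$
The values of $k$ sum to at most $n$ over the scales. Hence $\sup_t\|E(t)\|_\infty=O(\sqrt n\log C+\Gamma\log^{3/2}C)$. ∎

### 8.4 Proof of Corollary 5.4

By Lemma 2.1 and Theorem 5.3, it suffices to prove the corresponding statements for $W$. They are classical, and we include the arguments for completeness.

(a) The strong law of large numbers gives $W(t)/t\to(\lambda-\lambda^*)^+$.

(b) Let $S_k$ be a random walk whose steps are distributed as $A(0)-\lambda^*$. Then $W(t)$ has the law of $\max_{0\le k\le t}S_k$. Its mean increases to that of the stationary queue $W_\infty$, which has an exponential tail.

We use Kingman's calculation [17]. Put $\epsilon=\lambda^*-\lambda$. The unused service $Y\in[0,\lambda^*]$ in a stationary slot has mean $\epsilon$. Squaring the queue recursion gives
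$$2\epsilon\,\mathbb EW_\infty=\sigma^2+\epsilon^2-\mathbb EY^2.$$
Both bounds follow from $\epsilon^2\le\mathbb EY^2\le\lambda^*\epsilon$.

(c) Since $e^{\gamma S_k}$ is a martingale, $\mathbb P(W(t)\ge x)\le e^{-\gamma x}$. The Borel–Cantelli lemma gives $\limsup W(t)/\ln t\le1/\gamma$.

For the reverse inequality, let $v=\mathbb E[S_1e^{\gamma S_1}]>0$. Cramér's theorem gives $\mathbb P(S_k\ge vk)=e^{-(\gamma v+o(1))k}$. Fix $\eta\in(0,1)$ and put $k=\lfloor(1-\eta)\ln t/(\gamma v)\rfloor$. The interval $[t,2t)$ contains $\lfloor t/k\rfloor$ disjoint windows of length $k$. The probability that none has net input at least $vk$ is at most $\exp(-t^{\eta-o(1)})$, which is summable in $t$.

Hence, almost surely, $W$ reaches $vk$ in $[t,2t]$ for all large $t$. This gives $\limsup W(t)/\ln t\ge(1-\eta)/\gamma$, and we let $\eta\downarrow0$. Finally, if $A(0)\le\lambda^*$ surely, then $W\equiv0$. ∎
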